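# A BERRY–ESSEEN BOUND FOR CONVEX M-ESTIMATORS WITHOUT A HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $t_N$ be an M-estimator in $R^d$ with a convex loss whose gradient exists almost surely at each point and has mean $L_1(t)$. We prove a Berry–Esseen bound $O(N^{-1/2})$ over convex sets for $N^{1/2}L_1(t_N)$ without assuming that $L_1$ is differentiable. Near an identified minimum we require third moments, a nonsingular covariance, control of the increments of the second moments by those of $L_1$, and, for $d\ge2$, an angle condition on $L_1$. For bounded gradients and a slightly tilted estimator we obtain a total variation bound that needs neither of the last two conditions. It has order $N^{-1/2}$ for losses of regression type. As an application we give a rate in Knight's non-normal limit theorem for regression quantiles, for bounded designs with a bounded density.

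*Key words and phrases.* Berry–Esseen bound, M-estimator, convexity, non-regular estimation, regression quantile, spatial median, mixed discriminant.

## 1. Introduction and Main Results

Let $X,X_1,\dots,X_N$ be independent random elements of a measurable space $\mathcal X$ with common distribution $F$. Let $T\subset R^d$ be open and convex, and let $f:\mathcal X\times T\to R$ be jointly measurable and convex in its second argument. By an M-estimator we mean any measurable $t_N$ which minimizes
$$Q_N(t)=N^{-1}\sum_{i=1}^N f(X_i,t)$$
whenever the minimum is attained. Write $f'$ for the gradient in $t$, and put
$$L_1(t)=\mathbf E f'(X,t),\qquad L_2(t)=\mathbf E\,f'(X,t)\otimes f'(X,t),\qquad \Sigma(t)=\operatorname{Cov}f'(X,t).$$

For $d=1$, Bentkus, Bloznelis and Götze (1997) showed that $N^{1/2}(t_N-t_0)$ is normal up to an error $O(N^{-1/2})$ if $f'$ has third moments, $L_2(t_0)>0$ and, for some $a>0$,
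$$|L_1(t)-a(t-t_0)|\le C|t-t_0|^2,\qquad |L_2(t)-L_2(t_0)|\le D|t-t_0|.\tag{1.1}$$
We shall remove the first condition in (1.1), and we shall work in every dimension. Without that condition $t_N$ may converge at an unusual rate, and its limit law may be non-normal or may not exist. We therefore study
$$S_N=N^{1/2}L_1(t_N).$$

For vector parameters, the order $N^{-1/2}$ was obtained for smooth losses by Pfanzagl (1973) and by Shao and Zhang (2022). The latter authors also obtained $N^{-1/2}\ln N$ for Lipschitz gradients with exponential moments. Their inequality for nonlinear statistics was sharpened by Cai, Yang and Zhang (2026). For regression quantiles there are the expansions of De Angelis, Hall and Young (1993), and the density approximation of Portnoy (2012) with error $N^{-1/2}\ln^{3/2}N$. These bounds for M-estimators all rest on a nonsingular derivative $L_1'(t_0)$, the Hessian of the risk. Limit theorems without it are due to Smirnov (1952), Knight (1998) and Radchenko (2008), among others. We know of no rate of convergence in that situation for $d\ge2$.

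Our conditions concern *smoothness*, *localization* and *increments*. They refer to an open convex set $V\subset T$ and a constant $K\ge1$.

**Smoothness.** Assume that
$$\text{for each }t\in V,\text{ the gradient }f'(X,t)\text{ exists almost surely},\tag{1.2}$$
and that, for a measurable $M=M(X)$,
$$|f(X,t)-f(X,s)|\le M|t-s|\quad(s,t\in V),\qquad \mathbf EM^3\le K.\tag{1.3}$$
Then $L_1$ and $L_2$ are continuous on $V$.

**Localization.** For some $t_0\in V$ and $\delta\ge1/K$,
$$L_1(t_0)=0\quad\text{and}\quad U=\{t\in V:|L_1(t)|\le\delta\}\ \text{ is compact}.\tag{1.4}$$
No consistency assumption is made. If $Q_N$ has no minimizer or $t_N\notin V$, we regard every event $\{S_N\in A\}$ as not occurring.

**Increments.** The angle condition is
$$|L_1(t)-L_1(s)|\,|t-s|\le K\langle L_1(t)-L_1(s),t-s\rangle,\qquad s,t\in V.\tag{1.5}$$
Such maps are called $\delta$-monotone, see Kovalev (2007). For $d=1$ the condition always holds. For absolutely continuous $L_1$ it holds if the eigenvalues of $L_1'(t)$ are comparable with one another, however small, large or irregular their common size may be. The second condition in (1.1) is replaced by
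$$|L_2(t)-L_2(s)|\le K|L_1(t)-L_1(s)|,\qquad s,t\in U.\tag{1.6}$$
For $d=1$ we require (1.6) only with $s=t_0$.

Let $\mathcal C$ be the class of convex Borel subsets of $R^d$. Let $\varph{}_\Sigma$ denote the centered normal density with covariance $\Sigma$, and $\Phi$ the centered normal law with covariance $L_2(t_0)$.

**Theorem 1.1.** *Assume (1.2)–(1.6) and $L_2(t_0)\ge K^{-1}I$. Then, for all $N$,*
$$\sup_{A\in\mathcal C}\big|\mathbf P\{S_N\in A\}-\Phi(A)\big|\le c(d,K)\,N^{-1/2}.\tag{1.7}$$
*If $M\le K$, condition (1.6) may be omitted.*

Only $d$ and $K$ enter the constant, so $F$ and $f$ may vary with $N$. The gradient may be discontinuous or lattice valued, and ties may be broken arbitrarily. The mean of a lattice sample shows that the order is optimal.

For $d\ge2$, boundedness of the gradient does not make $S_N$ approximately normal when (1.5) fails, see Example 2.4. The covariance must then be allowed to move with the argument. For almost every $y$ with $|y|<\delta\sqrt N$, the equation $\sqrt NL_1(t)=y$ has exactly one solution $t(y)\in V$. Put
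$$q_N(y)=\varphi_{\Sigma(t(y))}(y)\,\mathbb I\{|y|<\delta\sqrt N\}.$$
Given a random vector $\zeta$ independent of the sample, let $\tilde t_N$ minimize $Q_N(t)-N^{-1}\langle\zeta,t\rangle$, and write $\tilde S_N=N^{1/2}L_1(\tilde t_N)$. This tilt has the weight of one observation and acts as a continuity correction.

**Theorem 1.2.** *Assume (1.2)–(1.4), $M\le K$, and $\Sigma(t)\ge K^{-1}I$ on $U$.*

(i) *There is a law for $\zeta$, depending only on $d$ and $K$ and having all moments, such that*
$$\sup_{A\ \mathrm{Borel}}\Big|\mathbf P\{\tilde S_N\in A\}-\int_Aq_N\Big|\le c(d,K)N^{-1/2}+\Big|1-\int q_N\Big|.\tag{1.8}$$

(ii) *If $f(x,t)=g(x,\langle z(x),t\rangle)$ with $g$ convex in its second argument, the last term in (1.8) is at most $c(d,K)N^{-1/2}$.*

(iii) *If $f'(X,t)$ has a density bounded by $K$ for each $t\in U$, and $Q_N$ has almost surely at most one minimizer, then (1.8) also holds for $S_N$.*

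Theorem 1.2 uses no counterpart of either condition in (1.1).

When $L_1$ has a homogeneous leading term, Theorem 1.1 gives a rate for $t_N$ itself.

**Corollary 1.3.** *Let $F$ and $f$ be fixed and satisfy the conditions of Theorem 1.1. Suppose that, for some $\alpha,\gamma>0$,*
$$L_1(t)=\Lambda(t-t_0)+O(|t-t_0|^{\gamma+\alpha}),\qquad t\to t_0.$$
*Here $\Lambda$ is a homeomorphism of $R^d$, positively homogeneous of degree $\gamma$, and $\Lambda,\Lambda^{-1}$ are locally Lipschitz away from $0$. Then*
$$\sup_{A\in\mathcal C}\big|\mathbf P\{N^{1/(2\gamma)}(t_N-t_0)\in A\}-\Phi(\Lambda(A))\big|=O\big(N^{-1/2}+N^{-\alpha/(2\gamma)}\big).\tag{1.9}$$

To compare with Bentkus, Bloznelis and Götze, take $d=\alpha=\gamma=1$. On a small interval $V$, (1.1) implies (1.4) and (1.6), and $M$ may be taken as the sum of $|f'|$ at the endpoints. Thus, for convex $f$, their rate is a special case of (1.9).

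**Remark.** Their bound has an explicit form, and it needs convexity only of $Q_N$, with high probability. We retain neither feature. Also, for $d=1$ the bound (1.7) can be read from their proof, which compares $\{t_N<t\}$ with $\{Q_N'(t)>0\}$. That comparison is unavailable for $d\ge2$, which is the substance of the present results.

Instead we count zeros of the gradient by means of its Jacobian, as in Skovgaard (1990) and Almudevar, Field and Robinson (2000). We do so in the coordinates $y=\sqrt NL_1(t)$, where convexity makes all terms in the expansion of the Jacobian nonnegative. To remove the tilt we adapt the parametrization of Minty (1962) and the integration by parts of Chern, Levine and Nirenberg (1969). The Christoffel identity in Lemma 3.3 is familiar from Gaussian fields, see Adler and Taylor (2007).

Section 2 contains applications. The theorems and the corollary are proved in Section 3, and the statements of Section 2 in Section 4.

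## 2. Applications and Examples

**2.1. Regression quantiles with a vanishing or unbounded error density.** Let $X=(Z,W)\in R^d\times R$ and $0<p<1$. The regression $p$-quantile corresponds to $f(X,t)=\varrho(W-\langle Z,t\rangle)$ with $\varrho(u)=u(p-\mathbb I\{u<0\})$.

**Proposition 2.1.** *Let $Z=(1,Z')$, where $Z'$ is bounded and has a bounded density. Let $W=\langle Z,t_0\rangle+e$, with $e$ independent of $Z$ and $\mathbf P\{e\le0\}=p$. Suppose that near $0$ the error $e$ has density*
$$\lambda_\pm|u|^{\gamma-1}\big(1+O(|u|^\alpha)\big),\qquad u\to0\pm,$$
*where $\lambda_\pm,\alpha,\gamma>0$. Then (1.7) and (1.9) hold, with $L_2(t_0)=p(1-p)\mathbf EZ\otimes Z$ and*
$$\Lambda(t)=\gamma^{-1}\mathbf E\,Z\big(\lambda_+\langle Z,t\rangle_+^\gamma-\lambda_-\langle Z,t\rangle_-^\gamma\big).$$

Limit laws of this kind were found by Knight (1998). For $\alpha\ge\gamma$ they are approached at the rate $N^{-1/2}$.

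**2.2. Regression quantiles with an arbitrary response.** The next bound is uniform over the conditional law of the response. No linear model is assumed, but an intercept is excluded.

**Proposition 2.2.** *Let $|Z|\le K$, let $Z$ have a density bounded by $K$, and let $\mathbf P\{W=\langle Z,t\rangle\}=0$ for every $t$. Then, with $V=R^d$ and a suitable $\delta=\delta(d,p,K)$,*
$$\sup_{A\ \mathrm{Borel}}\Big|\mathbf P\{S_N\in A\}-\int_Aq_N\Big|\le c(d,p,K)N^{-1/2}.$$

**2.3. The spatial median.** Let $d\ge2$, $f(x,t)=|x-t|$ and $L_1(t_0)=0$.

**Proposition 2.3.** *Suppose that near $t_0$ the law $F$ has a density lying between two positive multiples of $|x-t_0|^{\gamma-d}$, where $0<\gamma<1$. Then the left side of (1.7) is $O(N^{-1/2})$.*

Here $\mathbf E|X-t_0|^{-1}=\infty$, and the risk has no Hessian at $t_0$.

**2.4. The role of the angle condition.**

**Example 2.4.** Let $d=2$ and $X=(\iota,\xi)$, where $\iota=\pm1$ is a fair sign and $\xi$ is independent of $\iota$ and uniform on $[-1,1]^2$. Put
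$$f(X,t)=\ln\cosh(t_1+N^{-1/2}\iota t_2)+N\ln\cosh(t_2/N)-\langle\xi,t\rangle.$$
Conditions (1.2)–(1.4) hold with $M\le K$ and $\Sigma(t)\ge I/3$, uniformly in $N$. Yet $S_N$ converges in total variation to a non-normal law. Under this law $y_2$ is $N(0,1/3)$, and given $y_2$ the coordinate $y_1$ is $N(0,1/3+\tanh^2s)$, where $s+\tanh s=y_2$.

## 3. Proofs

Write $\varepsilon=N^{-1/2}$ and $B_a=\{y:|y|<a\}$. Let $(\partial A)^r$ be the $r$-neighborhood of $\partial A$. Fix an integer $k\ge d+2$ and put $w(y)=(1+|y|^2)^{-k/2}$. Constants $c$ depend only on $d,K,k$, and we may assume $N\ge c$. Theorem 1.1 and Corollary 1.3 will follow from a one-sided estimate.

**Proposition 3.1.** *Assume (1.2)–(1.6) and $L_2(t_0)\ge K^{-1}I$. Let $A$ be a Borel set such that, for some $s\ge1$ and $\nu\ge\varepsilon$,*
$$\int_{(\partial A)^r}w\le sr\qquad\text{for all }r\ge\nu.\tag{3.1}$$
*Then $\mathbf P\{S_N\in A\}\ge\Phi(A)-cs\nu$.*

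*Proof of Theorem 1.1.* Convex sets satisfy the standard estimate
$$\operatorname{vol}\big((\partial A)^r\cap B_a\big)\le c(d)\,ra^{d-1},\qquad r,a>0.\tag{3.2}$$
Hence (3.1) holds with $s=c$ and $\nu=\varepsilon$. Apply the proposition to $A$ and to its complement. The assertion about bounded $M$ is verified after (3.7) below.

*Proof of Corollary 1.3.* Let $t_0=0$ and $q=1+\alpha/\gamma$, and take $k>d+q+1$. Constants $C$ do not depend on $N$ or $A$. Shrink $V$ and $\delta$ so that $|L_1(t)|\asymp|t|^\gamma$ on $V$. Then, for $t_N\in V$,
$$\big|S_N-\Lambda(N^{1/(2\gamma)}t_N)\big|\le\nu(1+|S_N|)^q,\qquad \nu=\varepsilon+CN^{-\alpha/(2\gamma)}.$$

Let $E$ be $\Lambda(A)$ or its complement, with $A\in\mathcal C$. Then $E$ satisfies (3.2) with a constant $C$. For $d=1$ this is clear. For $d\ge2$, consider an annulus $a\le|y|\le2a$. The bound $Cra^{d-1}$ is trivial there if $r\ge a/4$. Otherwise we rescale to $a=1$ and use (3.2) with the Lipschitz properties of $\Lambda$ and $\Lambda^{-1}$. Summing over dyadic annuli gives the claim, and also
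$$\int w(y)\,\mathbb I\{\operatorname{dist}(y,\partial E)\le r(1+|y|)^q\}\,dy\le Cr,\qquad r>0.$$

Put $E_-=\{y\in E:\operatorname{dist}(y,\partial E)>\nu(1+|y|)^q\}$. For $\nu\le r\le1$, points of $(\partial E_-)^r$ lie within $Cr(1+|y|)^q$ of $\partial E$. So $E_-$ satisfies (3.1) with $s=C$, and $\Phi(E_-)\ge\Phi(E)-C\nu$. Finally, $S_N\in E_-$ implies $\Lambda(N^{1/(2\gamma)}t_N)\in E$. Proposition 3.1, used for both choices of $E$, gives (1.9).

The proofs of Proposition 3.1 and Theorem 1.2 share the following constructions.

*Regularization.* Choose a bounded open convex $V_0$ with $U\subset V_0$ and $\overline V_0\subset V$. Then $|L_1|>\delta$ on $\partial V_0$. Let $\omega_\tau$ be a standard mollifier supported in $B_\tau$. Denote by $\psi(t)$ and $H(t)$ the gradient and the Hessian of
$$(f(X,\cdot)*\omega_\tau)(t)+\tau|t|^2/2,$$
and by $Q_{N,\tau}$ the corresponding sample criterion. Put $\bar H=\mathbf EH$. A subscript $i$ refers to $X_i$.

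We keep $N$ fixed and let $\tau\to0$ along a sequence. Limits and $o(1)$ refer to this passage, and $\tau$ is always taken small enough. Replacing $M$ by $M+1$, we have $|\psi|\le M$ near $\overline V_0$. For fixed $\tau$, derivatives of $\psi$ are bounded by multiples of $M$, which justifies differentiation under the expectations below. By (1.2), (1.3) and dominated convergence, $t\mapsto f'(X,t)$ is continuous in mean square. Hence
$$\sup_{t\in\overline V_0}\mathbf E|\psi(t)-f'(X,t)|^2=o(1).\tag{3.3}$$

We use an elementary fact. If $O$ is bounded and open and $g$ is a diffeomorphism defined near $\overline O$, then
$$\text{a ball which meets }g(O)\text{ but not }g(\partial O)\text{ is contained in }g(O).\tag{3.4}$$
The map $t\mapsto y=\sqrt N\,\mathbf E\psi(t)$ is a diffeomorphism. By (3.3) and (3.4), the image of $V_0$ contains $B_{\delta'\sqrt N}$ for some $\delta'>\delta$ independent of $\tau$. Let $t_\tau(y)$ be the inverse map. Its limit points solve $\sqrt NL_1(t)=y$. The solution is unique for almost all $y$, because a convex conjugate is almost everywhere differentiable on its domain.

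Put $R=\delta\sqrt N/2$. For $y\in\overline B_R$ we have $|L_1(t_\tau(y))|\le3\delta/4$. Define
$$\eta(y)=\psi(t_\tau(y)),\qquad J=\nabla\eta=\varepsilon H\bar H^{-1},\qquad G=\varepsilon\sum_{i=1}^N\eta_i.$$
Then $G(y)=\sqrt NQ'_{N,\tau}(t_\tau(y))$ is a diffeomorphism onto its image, and
$$\mathbf E\eta(y)=\varepsilon y,\qquad \mathbf EJ=\varepsilon I.\tag{3.5}$$

*Mixed discriminants.* Let $D(A_1,\dots,A_d)$ be the symmetric multilinear form with $D(A,\dots,A)=\det A$. It is invariant under simultaneous similarity, and $D(A,I,\dots,I)=d^{-1}\operatorname{tr}A$. It vanishes if a matrix of rank at most one is repeated. It is nonnegative on positive semidefinite matrices, see Bapat (1989).

Call a matrix *admissible* if it equals $\bar H^{1/2}S\bar H^{-1/2}$ with $S\ge0$. The matrices $I$ and $J_i$ are admissible, and $D\ge0$ on admissible arguments. In particular $\operatorname{div}\eta=\operatorname{tr}J\ge0$.

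Take $\vartheta\in C_c^\infty(B_R)$ with $0\le\vartheta\le1$, $\vartheta=1$ on $B_{R-2}$, and first two derivatives bounded by $c$. Put $w_j=w\vartheta^j$, so that $|\nabla w_j|\le cw_{j-1}$. Integration by parts gives
$$\int w_1\operatorname{div}\eta\le cM.\tag{3.6}$$

Suppose that (1.5) holds. It is preserved by convolution and by adding $\tau t$, so it holds for $\mathbf E\psi$. Thus $|\bar Hv|\le K\langle\bar Hv,v\rangle$ for unit $v$. Let $\lambda<\lambda'$ be the extreme eigenvalues of $\bar H$, if they differ. Take $v$ with components $(1-\lambda/\lambda')^{1/2}$ and $(\lambda/\lambda')^{1/2}$ along their eigenvectors. This gives $\sqrt{\lambda\lambda'}\le2K\lambda$. Consequently
$$|\bar H|\,|\bar H^{-1}|\le4K^2,\qquad |A|\le2K\operatorname{tr}A\ \text{ for admissible }A.\tag{3.7}$$
In particular $\mathbf E|J|\le c\varepsilon$. If $M$ is bounded, then $\mathbf E\eta\otimes\eta$ is $c\varepsilon$-Lipschitz on $B_{\delta'\sqrt N}$. Letting $\tau\to0$ gives (1.6) with $c$ in place of $K$. This proves the last assertion of Theorem 1.1.

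*The tilt.* Fix an even, strictly positive Schwartz density $\rho$ whose Fourier transform is supported in $B_1$. One may take the normalized square of the transform of an even bump, convolved with a normal density. Put $\rho_r(x)=r^{-d}\rho(x/r)$. Let $h=c_0\varepsilon$, with $c_0$ from Lemma 3.2 below. Let $\zeta$ have density $\rho_{c_0}$, so that $Y=\varepsilon\zeta$ has density $\rho_h$.

For Borel $\chi\ge0$ vanishing outside $B_R$, a change of variables gives
$$\mathbf E\chi(G^{-1}(Y))=\int\chi\ \mathbf E\rho_h(G)\det\nabla G\ dy,\tag{3.8}$$
where $\chi(G^{-1}(Y))=0$ if $Y\notin G(B_R)$. Expand $\det\nabla G=\varepsilon^d\sum D(J_{i_1},\dots,J_{i_d})$ and drop the terms with a repeated index. We obtain
$$\mathbf E\rho_h(G)\det\nabla G\ \ge\ \mu(y):=\varkappa_N\,\varepsilon^{-d}\,\mathbf E\,D(J_1,\dots,J_d)\,\pi\big(y,\varepsilon(\eta_1+\dots+\eta_d)\big),\tag{3.9}$$
where
$$\pi(y,x)=\mathbf E\rho_h\Big(x+\varepsilon\sum_{i>d}\eta_i(y)\Big),\qquad \varkappa_N=\frac{N!}{(N-d)!\,N^d}=1-O(N^{-1}).$$

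*Proof of Proposition 3.1.* Write $\varphi$ for the density of $\Phi$. By (1.6) we may decrease $\delta$, keeping $\delta\ge1/c$, so that $\Sigma(t)\ge(2K)^{-1}I$ on $U$. By (3.3), for $y\in B_R$ we then have $\operatorname{Cov}\eta\ge(3K)^{-1}I$ and
$$|\mathbf E\eta\otimes\eta-L_2(t_0)|+|\operatorname{Cov}\eta-L_2(t_0)|\le c\varepsilon(1+|y|).\tag{3.10}$$
Let $O=\{y\in A\cap B_{R/2}:\operatorname{dist}(y,\partial A)>\varepsilon\}$. This set is open and $\overline O\subset A$. By (3.1) and (3.2),
$$\Phi(O)\ge\Phi(A)-cs\nu,\qquad \int_{(\partial O)^r}w\le cs(r+\nu)\quad(r>0).\tag{3.11}$$
We first locate the tilted root. Next we show that $G$ is rarely small on $\partial O$. Finally we remove the tilt and the regularization.

*Step 1.* For $y\in B_R$ and all $x$,
$$\pi(y,x)\ge\varphi(y)+\langle\nabla\varphi(y),x\rangle-cw(y)(\varepsilon+|x|^2).$$
For $|x|\le1$ this follows from Lemma 3.2, (3.10) and Taylor's formula. For $|x|>1$ the right side is negative when $c$ is large. Insert this bound in (3.9). By independence and (3.5),
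$$\mu\ge\varkappa_N\Big(\varphi+\langle\nabla\varphi,b\rangle-c\varepsilon w\,\big(1+\mathbf EM^2\operatorname{div}\eta\big)\Big),\qquad b:=\mathbf E\,\eta\operatorname{div}\eta.\tag{3.12}$$

Choose $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$, $\chi=1$ on $O\setminus(\partial O)^\varepsilon$, and $|\nabla\chi|\le c/\varepsilon$. Integrate (3.12) against $\chi$. By (3.6) and (1.3), the last term contributes at most $c\varepsilon$. By Lemma 3.3 with $u=\chi\nabla\varphi$, and by (3.11), the middle term contributes at most $cs\nu+o(1)$ in absolute value. Hence (3.8) gives
$$\liminf\mathbf P\{Y\in G(O)\}\ge\Phi(A)-cs\nu.\tag{3.13}$$

*Step 2.* Let $\mathcal S=\{\max_iM_i\le\sqrt N\}$, so that $\mathbf P(\mathcal S^c)\le c\varepsilon$. For $h\le r\le1$, let $\mathcal E_r$ be the event that $|G(y^*)|\le r$ for some $y^*\in\partial O$. We claim that, uniformly in $r$,
$$\mathbf P(\mathcal E_r\cap\mathcal S)\le cs(r+\nu)+o(1).\tag{3.14}$$

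Put $G_1(y)=y+G(y)$. Denote by $\Delta$ the increments between two points, and let $t=t_\tau(y)$. Convexity gives $\langle\Delta G,\Delta t\rangle\ge0$. The angle condition therefore yields
$$\langle\Delta G_1,\Delta t\rangle\ge\langle\Delta y,\Delta t\rangle\ge K^{-1}|\Delta y||\Delta t|,$$
and so $|\Delta G_1|\ge|\Delta y|/K$.

On $\mathcal E_r$, (3.4) shows that the image under $G_1$ of $y^*+B_{Kr}$ contains $G_1(y^*)+B_r$. On the preimage of the latter ball we have $|G|\le(K+2)r$, and hence $\rho_r(G)\ge r^{-d}/c$. Changing variables, we find
$$\mathbb I\{\mathcal E_r\}\le c\int_{(\partial O)^{Kr}}\rho_r(G)\det(I+\nabla G)\,dy.$$

Multiply by $\mathbb I\{\mathcal S\}$ and expand the determinant. Each term is nonnegative and involves at most $d$ observations. Condition on $d$ observations which include these. On $\mathcal S$ they contribute a vector of length at most $d$ to $G$. So Lemma 3.2 bounds the conditional mean of $\rho_r(G)\mathbb I\{\mathcal S\}$ by $cw(y)$. With $J_i'=J_i\mathbb I\{M_i\le\sqrt N\}$ we get
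$$\mathbf P(\mathcal E_r\cap\mathcal S)\le c\int_{(\partial O)^{Kr}}w\ \mathbf E\det\Big(I+\varepsilon\sum_iJ_i'\Big)dy.$$
Lemma 3.4 and (3.11) now give (3.14).

*Step 3.* Let $\mathcal A_\tau=\{\overline B_h\subset G(O)\}$ and $r=\max\{h,|Y|\}$. If $Y\in G(O)$, $r\le1$ and $\mathcal E_r$ fails, then $\mathcal A_\tau$ occurs by (3.4). The vector $Y$ is independent of the sample, and $\mathbf E|Y|\le c\varepsilon$. Hence (3.13) and (3.14) imply
$$\liminf\mathbf P(\mathcal A_\tau)\ge\Phi(A)-cs\nu.$$
By Fatou's lemma, infinitely many $\mathcal A_\tau$ occur with at least this probability. It remains to show that $S_N\in A$ on that event. We argue along the corresponding subsequence.

We have $Q_{N,\tau}\to Q_N$ uniformly on $\overline V_0$, and $Q_{N,\tau}$ has a minimizer in $t_\tau(O)\subset U$. A limit point of these minimizers minimizes $Q_N$ on $V_0$, and by convexity on $T$.

Now let $t\in V_0$ be any minimizer of $Q_N$. Let $v_\tau$ minimize $Q_{N,\tau}(v)+|v-t|^2/2$ over $\overline V_0$. Then $v_\tau\to t$ and $Q'_{N,\tau}(v_\tau)=t-v_\tau\to0$. Since $Q'_{N,\tau}$ is injective, $\mathcal A_\tau$ forces $v_\tau\in t_\tau(O)$ for small $\tau$. Thus $\sqrt NL_1(t)\in\overline O\subset A$, and in particular $t\in U$.

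The set of minimizers is convex, and its nonempty part in $V_0$ lies in the compact set $U\subset V_0$. So there are no minimizers outside $V_0$, and the proof is complete.

*Proof of Theorem 1.2.* (i) Now $M\le c$, so the second argument of $\pi$ in (3.9) is $O(\varepsilon)$. Lemma 3.2, (3.3) and (3.5) give
$$\big|\mu(y)-\varphi_{\Sigma(t_\tau(y))}(y)\big|\le c\varepsilon w(y)+o(1),\tag{3.15}$$
uniformly in $y\in B_R$. The normal density here converges boundedly to $q_N(y)$ for almost all $y$.

Let $\chi\in C_c(B_R)$ with $0\le\chi\le1$. When $Y\in G(B_R)$, the point $t_\tau(G^{-1}(Y))\in U$ minimizes the regularized tilted criterion. Its limit points minimize $Q_N(t)-N^{-1}\langle\zeta,t\rangle$. Since $\zeta$ has a density, this function almost surely has at most one minimizer. Therefore $\limsup\chi(G^{-1}(Y))\le\chi(\tilde S_N)$, where the right side is zero if $\tilde S_N$ is undefined. By (3.8), (3.9), (3.15) and Fatou's lemma,
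$$\mathbf E\chi(\tilde S_N)\ge\int\chi q_N-c\varepsilon.\tag{3.16}$$

The integral of $q_N$ outside $B_R$ is at most $c\varepsilon$. By regularity of finite Borel measures, $\mathbf P\{\tilde S_N\in A\}\ge\int_Aq_N-c\varepsilon$ for every Borel $A$. Applying this also to $A^c$ proves (1.8). It shows as well that $\int q_N\le1+c\varepsilon$.

(ii) Convolution preserves the assumed form of $f$, so $H-\tau I$ is positive semidefinite of rank at most one. A term with a repeated index therefore satisfies
$$D(H_i,H_i,\dots)\le2\tau D(I,H_i,\dots)\le2\tau\det\Big(I+\sum_lH_l\Big).$$
The integral of the last determinant over $V_0$ is the volume of the image of $V_0$ under $t+\sum_l\psi_l(t)$, which is bounded as $\tau\to0$. Returning to the variable $t$, we see that the terms dropped in (3.9) have integral $o(1)$. Hence (3.8) and (3.15) give
$$\limsup\mathbf P\{Y\in G(B_R)\}\le\int q_N+c\varepsilon.$$

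For fixed $x$, each coordinate of $\psi(t)-\tau t$ is a monotone function of $\langle z(x),t\rangle$. The set of $t$ where it exceeds a given level is thus the trace on $V_0$ of a half-space, possibly trivial. Any $n$ half-spaces produce $O(n^d)$ membership patterns. So these coordinates, indexed by $t$, form VC-subgraph classes of index at most $c(d)$.

For a uniformly bounded VC-subgraph class, the mean supremum of the empirical process is bounded in terms of the index and the uniform bound; see van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1. Measurability is ensured here by continuity in $t$. Hence $\mathbf E\sup_{\overline B_R}|G(y)-y|\le c$.

If this supremum and $|Y|$ are both less than $R/2$, Brouwer's theorem applied to $y\mapsto Y+y-G(y)$ shows that $Y\in G(B_R)$. By Markov's inequality this has probability at least $1-c\varepsilon$. Thus $\int q_N\ge1-c\varepsilon$.

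(iii) Replace $h$ by any fixed $r\in(0,h]$, scaling $\zeta$ accordingly. Since $\rho_r$ is Lipschitz, (3.3) shows that replacing $\eta_i(y)$ by $f'(X_i,t_\tau(y))$ changes $\pi$ by $o(1)$, uniformly. The second part of Lemma 3.2 then gives (3.15) and (3.16), with $c$ independent of $r$.

As $r\to0$, limit points in $U$ of the tilted minimizers minimize $Q_N$, and hence equal $t_N$. Fatou's lemma gives (3.16) for $S_N$, and we conclude as in (i).

**Lemma 3.2.** *Let $(\xi_i,M_i)$, $i\le n=N-d$, be independent copies of $(\xi,M)$, where $|\xi|\le M$, $\mathbf EM^3\le c$ and $\Sigma=\operatorname{Cov}\xi\ge I/c$. Put $y=\sqrt N\,\mathbf E\xi$. There is $c_0$, independent of $k$, such that for $h=c_0\varepsilon\le r\le1$ and all $x$,*
$$\Big|\mathbf E\rho_r\Big(x+\varepsilon\sum_{i\le n}\xi_i\Big)\mathbb I\{\max_iM_i\le\sqrt N\}-\varphi_\Sigma(x+y)\Big|\le c(r+\varepsilon)\,w(x+y).$$
*If $M\le c$ and $\xi$ has a density bounded by $c$, this holds for all $0<r\le1$.*

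*Proof.* The event in the indicator has probability $1-O(\varepsilon)$. Conditionally on it the summands are i.i.d. with covariance $\Sigma+O(\varepsilon)$, and their normalized sum has mean $y+O(\varepsilon)$. These changes alter the normal density by $O(\varepsilon w(x+y))$. After conditioning and centering, we may thus omit the indicator and assume $y=0$ and $|\xi|\le2\sqrt N$.

Put $v(\theta)=(\mathbf Ee^{i\varepsilon\langle\theta,\xi\rangle})^n$ and $v_0(\theta)=e^{-\theta^{\mathsf T}\Sigma\theta/2}$. By Fourier inversion it suffices to prove that, for multi-indices $|\beta|\le k$,
$$\int\big|\partial^\beta\big(\hat\rho(r\theta)v(\theta)-v_0(\theta)\big)\big|\,d\theta\le c(r+\varepsilon).$$
The part $(\hat\rho(r\theta)-1)v_0$ contributes at most $cr$. It remains to estimate the derivatives of $v-v_0$ for $|\theta|\le1/r$.

Let $|\theta|\le\ln N$, and let $z\in\mathbb C^d$ lie in the unit polydisc about $\theta$. Since $\varepsilon|\xi|\le2$,
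$$\mathbf Ee^{i\varepsilon z^{\mathsf T}\xi}=1-\tfrac12\varepsilon^2z^{\mathsf T}\Sigma z+O(\varepsilon^3|z|^3).$$
Thus $v(z)=v_0(z)\big(1+O(\varepsilon(1+|z|)^4)\big)$. Cauchy's inequalities give $|\partial^\beta(v-v_0)(\theta)|\le c\varepsilon e^{-|\theta|^2/c}$.

Let $\ln N\le|\theta|\le1/h$. If $c_0$ is large, Taylor's formula gives $|\mathbf Ee^{i\varepsilon\langle\theta,\xi\rangle}|\le1-\varepsilon^2|\theta|^2/c$. Each term of $\partial^\beta v$ has at least $n-k$ undifferentiated factors, so $|\partial^\beta v|\le cN^ke^{-|\theta|^2/c}$. This range contributes $O(\varepsilon)$, and so does the whole tail of $v_0$.

Under the additional assumptions, let $|\theta|\ge1/h$. Then $\varepsilon\langle\theta,\xi\rangle$ modulo $2\pi$ has a density bounded by $c$. Hence $|\mathbf Ee^{i\varepsilon\langle\theta,\xi\rangle}|\le1-1/c$. By Plancherel's theorem this range contributes at most $cN^{k+d}(1-1/c)^{n-k-2}\le c\varepsilon$.

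**Lemma 3.3.** *Under the conditions of Proposition 3.1, for every smooth vector field $u$ with compact support in $B_R$, not depending on $\tau$,*
$$\limsup\Big|\int\langle u,b\rangle\,dy\Big|\le c\varepsilon\int\big(|u|+(1+|y|)|\nabla u|\big)\,dy.$$

*Proof.* For $d=1$ we have $2b=(\mathbf E\eta^2-L_2(t_0))'$. Integrate by parts and use (3.10).

Let $d\ge2$. For a symmetric matrix field $S(t)$ define
$$\Gamma^l[S]_{ij}=\tfrac12(\partial_iS_{jl}+\partial_jS_{il}-\partial_lS_{ij}),\qquad \ell_\tau[S]=\varepsilon\sum_l\int u_l(y)\operatorname{tr}\big(\Gamma^l[S]\bar H^{-1}\big)(t_\tau(y))\,dy.$$
Since $H$ is symmetric, $\Gamma^l[\psi\otimes\psi]=\psi^{(l)}H$, where $\psi^{(l)}$ is the $l$-th coordinate. Therefore
$$\int\langle u,b\rangle=\ell_\tau[L_2*\omega_\tau]+\ell_\tau[\mathbf E\Xi],\qquad \Xi=\psi\otimes\psi-(f'\otimes f')*\omega_\tau.$$

By (1.6) and (1.5), for small $a>0$ and $t$ in the interior of $U$,
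$$|L_2(t+ae_j)-L_2(t)|\le K^2\langle L_1(t+ae_j)-L_1(t),e_j\rangle.$$
Convolving and letting $a\to0$ gives $|\partial_j(L_2*\omega_\tau)|\le K^2|\bar H|$ on $t_\tau(B_R)$. By (3.7), $|\ell_\tau[L_2*\omega_\tau]|\le c\varepsilon\int|u|$.

It remains to show that $\ell_\tau[\mathbf E\Xi]\to0$. Smooth approximation gives $\pm\Gamma^l[f'\otimes f']\le M\nabla f'$ in the sense of distributions. Hence $\pm\Gamma^l[\Xi]\le2MH$. Integrating by parts as in (3.6), we get
$$\big|\ell_\tau[\mathbf E\Xi\,\mathbb I\{M>\lambda\}]\big|\le c\,\mathbf E\,M\mathbb I\{M>\lambda\}\int|u|\operatorname{div}\eta\le c(u)\,\mathbf EM^2\mathbb I\{M>\lambda\}.$$
This tends to zero as $\lambda\to\infty$, uniformly in $\tau$.

Now fix $\lambda$ and put $S_\tau=\mathbf E\Xi\,\mathbb I\{M\le\lambda\}$. By (3.7), $|\bar H|^d\le c\det\bar H$. The integral of $\det\bar H$ over a small convex neighborhood of $\overline V_0$ is the volume of its image under $\mathbf E\psi$, and is bounded. Since $d>1$, it follows that $\nabla L_1\in L^d$ there. Thus $\bar H=\nabla L_1*\omega_\tau+\tau I$ converges in $L^d(V_0)$.

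We have $S_\tau\to0$ uniformly and $|\Gamma^l[S_\tau]|\le2\lambda|\bar H|$. So $\Gamma^l[S_\tau]\to0$ weakly in $L^d(V_0)$. In the variable $t$,
$$\ell_\tau[S_\tau]=\varepsilon^{1-d}\sum_l\int_{V_0}u_l(\sqrt N\,\mathbf E\psi)\operatorname{tr}\big(\Gamma^l[S_\tau]\operatorname{adj}\bar H\big)\,dt.$$
The factor $u_l(\sqrt N\,\mathbf E\psi)\operatorname{adj}\bar H$ converges strongly in $L^{d/(d-1)}(V_0)$. Hence $\ell_\tau[S_\tau]\to0$, which proves the lemma.

**Lemma 3.4.** *Under the conditions of Proposition 3.1,*
$$\mathbf E\det\Big(I+\varepsilon\sum_iJ_i'\Big)\le2^d+\Theta(y),\qquad\text{where}\quad\Theta\ge0,\quad \limsup\int_{B_{R-2}}w\,\Theta\le c\varepsilon.$$

*Proof.* Expand the determinant. If an index $i$ occurs exactly once in a term, we may bound the mean of that term by replacing $J_i'$ with $\mathbf EJ_i=\varepsilon I$. Terms without a repeated index thus contribute at most $\det(2I)=2^d$. For $d=1$ there are no other terms. For $d\ge2$ the others contribute at most a sum of $c$ expressions of the form
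$$N^m\varepsilon^{n_1+\dots+n_m}\,\mathbf ED\big(J_1'[n_1],\dots,J_m'[n_m],I,\dots,I\big),\qquad m\ge1,\quad n_l\ge2,\tag{3.17}$$
where $[n]$ means $n$ repetitions. Let $\Theta$ be this sum.

Let each of $A_2,\dots,A_d$ be $I$ or one of the $J_i$. Write $D(A,A_2,\dots,A_d)=\operatorname{tr}(CA)$. The matrix $C$ is obtained by polarizing $d^{-1}\operatorname{adj}$. It is admissible because $D\ge0$ on admissible matrices. The $A_l$ are Jacobian matrices, so Piola's identity gives $\sum_a\partial_aC_{ab}=0$. Integration by parts and (3.7) yield
$$\int w_jD(J_i,A_2,\dots,A_d)\le M_i\int|\nabla w_j|\,|C|\le cM_i\int w_{j-1}D(I,A_2,\dots,A_d).$$

Integrate (3.17) against $w_d$, and use this inequality to remove all random arguments except two copies of $J_1$. This takes at most $d-2$ steps. On $\{M\le\sqrt N\}$ we have $N\varepsilon^nM^{n-2}\le1$ and $N\varepsilon^nM^n\le M^2$ for $n\ge2$. By independence,
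$$\int w_d\,\Theta\le c\int w_2\,\mathbf E\sigma(J),\qquad \sigma(J)=(\operatorname{tr}J)^2-\operatorname{tr}J^2=d(d-1)D(J,J,I,\dots,I).$$

Every smooth vector field satisfies $\sigma(\nabla\eta)=2\operatorname{div}(\eta\operatorname{div}\eta)-\operatorname{div}\operatorname{div}(\eta\otimes\eta)$. Hence
$$\int w_2\,\mathbf E\sigma(J)=-2\int\langle\nabla w_2,b\rangle-\int\operatorname{tr}\Big(\nabla^2w_2\,\big(\mathbf E\eta\otimes\eta-L_2(t_0)\big)\Big).$$
By Lemma 3.3 and (3.10), the right side is at most $c\varepsilon+o(1)$.

## 4. Appendix

We use the following observation. Suppose that, near $t_0=0$,
$$L_1(t)-L_1(s)=\int_0^1B(s+a(t-s))\,(t-s)\,da,\qquad C^{-1}|t|^{\gamma-1}I\le B(t)\le C|t|^{\gamma-1}I,\tag{4.1}$$
with $B$ symmetric. Then (1.5) holds with constant $C^2$. Also $|L_1(t)|\asymp|t|^\gamma$, so (1.4) holds on a small ball.

*Proof of Proposition 2.1.* Let $t_0=0$. The gradient $Z(\mathbb I\{e<\langle Z,t\rangle\}-p)$ is bounded and satisfies (1.2) for small $t$.

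The assumptions on $Z$ give $\mathbf P\{|\langle Z,u\rangle|\le a\}\le Ca$, uniformly over unit vectors $u=(u_1,u')$. Indeed, $|\langle Z,u\rangle|\ge1/2$ when $|u'|$ is small, and otherwise $\langle Z,u\rangle$ has a uniformly bounded density. It follows that $L_2(0)$ is nonsingular. It also follows that $\mathbf E\langle Z,v\rangle^2|\langle Z,u\rangle|^{\gamma-1}$ is bounded above and away from zero over unit $u,v$.

Let $g$ be the local density of $e$. By Fubini's theorem, (4.1) holds with $B(t)=\mathbf E\,Z\otimes Z\,g(\langle Z,t\rangle)$. In the same way, (4.1) holds for $\Lambda$ on all of $R^d$. So $\Lambda$ is the gradient of a strictly convex function of superlinear growth, and it is a homeomorphism with the required Lipschitz properties. Finally, $L_1(t)-\Lambda(t)=O(|t|^{\gamma+\alpha})$. Theorem 1.1 and Corollary 1.3 apply.

*Proof of Proposition 2.2.* We check the conditions of all three parts of Theorem 1.2. The gradient equals $-pZ$ or $(1-p)Z$. It is therefore bounded and has a density bounded by $K(p^{-d}+(1-p)^{-d})$. Its one-dimensional projections then have bounded densities, which bounds $\Sigma(t)$ from below.

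As $|t|\to\infty$ we have $\mathbf P\{|\langle Z,t\rangle|\le|W|\}\to0$. Hence
$$\liminf_{|t|\to\infty}\langle L_1(t),t/|t|\rangle\ge\min\{p,1-p\}\inf_{|u|=1}\mathbf E|\langle Z,u\rangle|\ge2\delta$$
for some $\delta=\delta(d,p,K)>0$. This gives (1.4).

For $N\ge d$, the set of minimizers of $Q_N$ is almost surely a compact polytope. Suppose it has an edge with direction $v$. Each residual has constant sign, or vanishes, in the relative interior of the edge. The $Z_i$ with vanishing residual must span $v^\perp$, since otherwise $Q_N$ would be constant on a two-dimensional disc centered on the edge. Choose a basis $Z_{i_1},\dots,Z_{i_{d-1}}$ among them. The slope along $v$ is zero, so
$$\det\Big(Z_{i_1},\dots,Z_{i_{d-1}},\sum_js_jZ_j\Big)=0\qquad\text{for some }s_j\in\{-p,1-p\},$$
where $j$ runs over the remaining indices. These are finitely many null events. Thus the minimizer is almost surely unique.

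*Proof of Proposition 2.3.* Let $t_0=0$. Here $M=1$, (1.2) holds near $0$, and $L_2(0)$ is nonsingular. A segment near $0$ has $F$-measure zero. Hence the identity in (4.1) holds with
$$B(t)=\mathbf E\,|X-t|^{-1}(I-u\otimes u),\qquad u=(X-t)/|X-t|.$$
By scaling, $\int|x-t|^{-1}|x|^{\gamma-d}dx=C|t|^{\gamma-1}$, and the part of $F$ away from $0$ contributes $O(1)$. This gives the upper bound for $B$. The annulus $2|t|\le|x|\le3|t|$ gives the lower bound. Theorem 1.1 applies.

*Proof of the statements of Example 2.4.* Put $s=\varepsilon t_2$. Then
$$f'(X,t)=\big(\tanh(t_1+\iota s),\ \varepsilon\iota\tanh(t_1+\iota s)+\tanh(\varepsilon s)\big)-\xi.$$
This vector is bounded, has a density at most $1/4$, and has covariance at least $I/3$. The loss is strictly convex.

Both terms in the second coordinate of $L_1$ have the sign of $s$. So $|L_1|\le1/2$ bounds first $s$ and then $t_1$, and (1.4) holds with $\delta=1/2$.

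Fix $y$ and let $N\to\infty$. The equation $\sqrt NL_1(t)=y$ shows successively that $s$ stays bounded, that $t_1\to0$, and that $s+\tanh s\to y_2$. Hence $q_N(y)$ converges to the probability density described in the example. Since $q_N(y)\le ce^{-|y|^2/c}$, the convergence holds in $L^1$. Parts (i) and (iii) of Theorem 1.2 complete the proof.
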